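# Lossless Bi-criteria Projective Clustering for All Symmetric Norms at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P$ be a set of $n$ points in $\mathbb R^d$. We ask how many $j$-dimensional flats are needed to fit $P$ *at least as well* as the best $k$ such flats, simultaneously for every monotone symmetric norm of the distances. The $k$ flats may be chosen anew for each norm, and no approximation factor is allowed. We prove that $O(k\log\lceil n/k\rceil)$ flats suffice, with a constant independent of $j$ and $d$. This is tight for every fixed $j$. In fixed dimension, a randomized algorithm finds $O(k\log n)$ such flats in time linear in $n$.

The main tool is a greedy rule that makes progress on all the norms in every step. For arbitrary distances, it gives a polynomial-time $(1+\epsilon)$-approximation for all these norms with $O(k\log(n/\epsilon))$ centers. The best previous polynomial-time guarantee, for metrics, was $3+\epsilon$ with $O(k\epsilon^{-1}\log n)$ centers. Finally, we show that both Euclidean geometry and convexity matter. In general metrics, or for objectives that discard outliers, the answer becomes $\Theta(\sqrt{nk})$.

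**Keywords:** projective clustering, bi-criteria approximation, symmetric norms, majorization

## 1. INTRODUCTION

In projective clustering one summarizes a set $P\subset\mathbb R^d$ of $n$ points by $k$ flats of dimension $j$. The quality of the summary is a function of the $n$ distances from the points to their nearest flats. The sum, the sum of squares and the maximum give the *median*, *mean* and *center* problems. More generally, one can use any norm that is monotone and invariant under permutations of the points. An $(\alpha,\beta)$ *bi-criteria approximation* uses $\alpha$ flats and comes within a factor $\beta$ of the optimum for $k$ flats.

Feldman, Fiat, Segev and Sharir [5] gave a linear-time algorithm with $\alpha=\log n\cdot(jk\log\log n)^{O(j)}$ and $\beta=2^{O(j)}$. Their algorithm is never told the objective. Its analysis charges each output distance to a distance in an arbitrary competing solution, and no distance is charged more than twice. The guarantee is stated for the three classical objectives, but this charging proves it for every monotone symmetric norm.

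This raises a question. Once we pay logarithmically many extra flats for not knowing the objective, must we also pay an approximation factor?

Earlier methods do not reach $\beta=1$ with few flats. Goel and Meyerson [7] obtain $\beta=1+\epsilon$ by uniting optimal solutions for $O(\epsilon^{-1}\log n)$ norms, a number that diverges as $\epsilon\to0$. Surrounding each flat by a grid gives $\beta<1$ [5], at a cost exponential in $d$. Some such cost is unavoidable below $1$. If $P$ is the standard basis of $\mathbb R^n$, a flat through the origin has sum of squared distances at most $n$, while any $\alpha$ flats have at least $n-\alpha(j+1)$. Thus a constant $\beta<1$ needs $\Omega(n/(j+1))$ flats.

We show that the threshold value $\beta=1$ is attained by $O(k\log\lceil n/k\rceil)$ flats, in every dimension. Table 1 compares this with earlier work.

| Setting | Objectives | $\alpha$ | $\beta$ | Time | Ref. |
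|---|---|---|---|---|---|
| flats | all norms (implicit) | $\log n\,(jk\log\log n)^{O(j)}$ | $2^{O(j)}$ | linear in $n$ | [5] |
| flats | median, mean, center | $(2^djk\log n)^{O(j)}$ | $1/2$ | linear in $n$ | [5] |
| flats | sum | $k\log n$ | $1+\epsilon$ | linear in $n$ | [6] |
| flats | all norms | $O(k\log\lceil n/k\rceil)$ | $1$ | existence | ⋆ |
| flats | all norms | $O(k\log n)$ | $1$ | linear in $n$, fixed $d$ | ⋆ |
| metric | all norms | $O(k(\log n+1/\epsilon))$ | $9+\epsilon$ | polynomial | [10] |
| metric | all norms | $O(k\epsilon^{-1}\log n)$ | $1+\epsilon$ | existence | [7] |
| metric | all norms | $O(k\epsilon^{-1}\log n)$ | $3+\epsilon$ | polynomial | [8] |
| any distances | sum | $O(k\log(n/\epsilon))$ | $1+\epsilon$ | polynomial | [15] |
| any distances | all norms | $O(k\log(2n/k\epsilon))$ | $1+\epsilon$ | polynomial | ⋆ |

**Table 1:** Bi-criteria guarantees. "All norms" means that one solution serves all monotone symmetric norms. Rows marked ⋆ are proved here.

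### 1.1 Some implications and limits

Our greedy rule needs no geometry, not even the triangle inequality. It therefore applies to all-norm facility location, studied by Kumar and Kleinberg [10], Goel and Meyerson [7], and Gupta, Moondra and Singh [8]. It lowers the best polynomial-time factor that we know of from $3+\epsilon$ to $1+\epsilon$. It also lowers the dependence of $\alpha$ on $1/\epsilon$ from linear to logarithmic, which improves even the existence bound. Up to a constant, Young's bound for $k$-median alone [15] thus holds for all the norms together.

Logarithmic growth in $n$ was already known to be necessary for point centers [10]. We determine the whole trade-off in metric spaces:
$$\alpha=\Theta\Big(\min\Big\{k\log\frac{n}{k\epsilon},\ \sqrt{nk}\Big\}\Big).$$
In particular, the lossless logarithmic bound fails in general metrics.

One may also ask whether the double charging of [5] can be replaced by a bijection. That would give one solution that is good for every number of outliers. We show that this requires $\Omega(\sqrt{nk})$ flats, even for lines in the plane and any finite $\beta$.

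## 2. RESULTS

### 2.1 Informal overview

As is standard [4, 7], it suffices to control, for every threshold $\tau$, the total amount by which the distances exceed $\tau$. Our construction has two parts.

- **One greedy sequence for all thresholds.** For a single $\tau$, the classical greedy algorithm [13, 15] shrinks the gap to the optimum geometrically. We instead fix the gain that the next flat must achieve, and choose the flat that achieves it at the *highest* threshold. All lower thresholds gain at least as much. At higher thresholds no flat gains that much, so the gap there is already small.
- **A small strict improvement.** In Euclidean space, two slightly shifted copies of a flat cover $m$ points with a radius smaller by a factor $1-\Omega(1/m^2)$. The greedy gap decays geometrically, so after $O(k\log n)$ steps this tiny saving pays for all of it.

The closest idea we know of is due to Pulyassary and Swamy [14]. They sample a center for an extreme index and use nesting to make progress on other indices, obtaining a constant factor for one given norm.

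To reach linear time, we run the greedy rule on a sample, discard the points that are well served, and repeat. This outer loop follows [5, 6, 9]. The new point is that the sampling errors can also be paid for in full.

### 2.2 The Algorithm

**Flats and costs.** Let $0\le j<d$ and $n>k\ge1$. Point sets may be multisets. We write $\mathbb F(k,j,d)$ for the collection of nonempty sets of at most $k$ $j$-flats in $\mathbb R^d$, and $z^+=\max\{z,0\}$. Let $\nu_P(F,r)$ be the fraction of the points $p\in P$ with $\operatorname{dist}(p,F)>r$. For $\tau\ge0$, define
$$\operatorname{cost}_\tau(P,F)=\sum_{p\in P}(\operatorname{dist}(p,F)-\tau)^+=|P|\int_\tau^\infty\nu_P(F,r)\,dr .$$

**Universal sets.** A set $F$ is *$\beta$-universal* (for $P$ and $k$) if
$$\operatorname{cost}_\tau(P,F)\le\sum_{p\in P}(\beta\operatorname{dist}(p,F^*)-\tau)^+\qquad\text{for all }F^*\in\mathbb F(k,j,d),\ \tau\ge0. \tag{2.1}$$
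It is *universal* if $\beta=1$. We use the same terms when the flats are replaced by another family of centers.

For a nonnegative vector $x$, let $\operatorname{top}_\ell(x)$ be the sum of its $\ell$ largest entries. Then
$$\operatorname{top}_\ell(x)=\min_{\tau\ge0}\Big(\ell\tau+\sum_i(x_i-\tau)^+\Big),\qquad \sum_i(x_i-\tau)^+=\max_{0\le\ell\le n}\big(\operatorname{top}_\ell(x)-\ell\tau\big).$$
So (2.1) says that all the sums $\operatorname{top}_\ell$ are approximated within a factor $\beta$. By the classical theory of weak majorization [12], this is equivalent to a $\beta$-approximation for every monotone symmetric norm. For $\beta=1$ it also gives $\sum_p\varphi(\operatorname{dist}(p,F))\le\sum_p\varphi(\operatorname{dist}(p,F^*))$ for every convex nondecreasing $\varphi$.

**Shifts.** The *residual* of $p$ with respect to a flat $f$ is the vector $v$ from the nearest point of $f$ to $p$. Put $x=\|v\|$. If $u$ is a unit vector with $|v\cdot u|\ge\mu x$, then for every $h\ge0$,
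$$\operatorname{dist}(p,\{f+hu,\,f-hu\})^2\le\min_\pm\|v\pm hu\|^2\le x^2-2\mu hx+h^2. \tag{2.2}$$

```
Threshold-Greedy(P, C, k, F0, Δ, T)
1  F ← F0;  if Δ = 0, return F
2  repeat T times
3      γ ← Δ/(k+1)
4      among the pairs (f, τ) with f ∈ C, τ ≥ 0 and
           cost_τ(P, F) − cost_τ(P, F ∪ {f}) ≥ γ,
       choose one with the largest τ, and add f to F
       (if there is no such pair, add nothing)
5      Δ ← Δ − γ
6  return F
```
**Figure 1:** The greedy rule. $C$ is the family of allowed centers.

**THEOREM 2.1.** *Every set $P$ of $n$ points in $\mathbb R^d$ has a universal set of at most $3(k+1)\ln\lceil n/k\rceil+7k$ flats of dimension $j$.*

**PROOF.** We use the following guarantee for Figure 1, which is proved in Section 3.

**THEOREM 2.2.** *Let $\operatorname{dist}:P\times C\to[0,\infty)$ be arbitrary, and suppose that the vectors $(\operatorname{dist}(p,f))_{p\in P}$, $f\in C$, form a compact set (for example, $C$ is finite). Let $F_0\subseteq C$ be finite and nonempty, with $\sum_p\operatorname{dist}(p,F_0)\le\Delta$. Then the output $F$ of* Threshold-Greedy *satisfies*
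$$\operatorname{cost}_\tau(P,F)\le\operatorname{cost}_\tau(P,F_0\cup H)+\Delta e^{-T/(k+1)}$$
*for all $\tau\ge0$ and all $H\subseteq C$ with $|H|\le k$.*

A flat at distance more than $2\operatorname{diam}(P)$ from all of $P$ is pointwise worse than any flat through a point of $P$. So it suffices to compete with the compact family $C$ of the remaining $j$-flats.

Choose $F^\circ\in\mathbb F(k,j,d)$ to minimize the $k$-th largest distance, and call this minimum $\rho$. Note that $\rho\le\operatorname{diam}(P)$. Put $m=\lceil n/k\rceil\ge2$, $\mu=1/m$ and $\eta=\mu^2/2$.

At most $k-1$ points are farther than $\rho$ from $F^\circ$. Pass a flat through each of them. Split the other points into groups of size at most $m$, so that each group is within distance $\rho$ of a single flat of $F^\circ$. At most $k+n/m\le2k$ groups are needed.

Consider one group and its flat $f$. We find a direction by Bang's sign argument [2]. Let $e_1,e_2,\dots$ be the nonzero residuals of the group, normalized to unit length. Choose signs so that $w=\sum_i\pm e_i$ is as long as possible. Flipping a sign does not lengthen $w$, so $|w\cdot e_i|\ge1$ for all $i$. Since $\|w\|\le m$, the unit vector $u=w/\|w\|$ satisfies $|u\cdot e_i|\ge\mu$. (If all residuals vanish, take any $u$.)

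Apply (2.2) with $h=\mu\rho$. Its right side is convex in $x\in[0,\rho]$, with endpoint values $\mu^2\rho^2$ and $(1-\mu^2)\rho^2$. Hence the whole group is within $(1-\eta)\rho$ of the two flats $f\pm hu$.

We now have a set $F_0\subseteq C$ of at most $5k-1$ flats that is within $(1-\eta)\rho$ of every point. Run Threshold-Greedy from $F_0$ with $\Delta=n\rho$ and $T=\lceil(k+1)\ln(2m^3)\rceil$. The output $F$ has the claimed size, and the error term in Theorem 2.2 is at most $n\rho/(2m^3)\le k\eta\rho$.

Fix $F^*$ and $\tau$. If $\tau\ge(1-\eta)\rho$, then $\operatorname{cost}_\tau(P,F)=0$. Otherwise, recall that at least $k$ points are at distance at least $\rho$ from $F^*$. Adding $F_0$ to $F^*$ lowers the contribution of each of them by at least $\eta\rho$. Therefore
$$\operatorname{cost}_\tau(P,F)\le\operatorname{cost}_\tau(P,F_0\cup F^*)+k\eta\rho\le\operatorname{cost}_\tau(P,F^*).\qquad\square$$

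### 2.3 Running time and optimality

Running times are in the real RAM model.

**THEOREM 2.3.** *Given a finite family $C$, arbitrary distances $\operatorname{dist}:P\times C\to[0,\infty)$, and $0<\epsilon\le1$, a $(1+\epsilon)$-universal set of $O(k\log\frac{2n}{k\epsilon})$ centers can be computed in deterministic polynomial time.*

**THEOREM 2.4.** *With probability at least $1/2$, a universal set of $O(k\log n)$ $j$-flats for $n$ points in $\mathbb R^d$ can be computed in time*
$$O\big(dn(j+1)k\log(2d)\big)+k^{O(j+1)}(2d\log n)^{O((j+1)d)}.$$
*All implied constants are absolute.*

The second term is exponential in the dimension, although the number of flats does not depend on it.

Call $F$ *$\beta$-rank-universal* if, for all $F^*\in\mathbb F(k,j,d)$ and all $\ell$, the $\ell$-th largest distance to $F$ is at most $\beta$ times the $\ell$-th largest distance to $F^*$. This is the bijective charging of Section 1.1, and it implies (2.1).

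**THEOREM 2.5.** *Let $n\ge2k$. The following bounds hold in the worst case over inputs of at most $n$ points.*

(a) *For every $j\ge0$, a $1.1$-universal set of $j$-flats in $\mathbb R^{j+1}$ needs more than $\frac k2\big\lfloor\log_{256}\frac{n}{k(j+1)}\big\rfloor$ flats.*

(b) *Let $P$ lie in a finite metric space, any point of which may be a center. For $0\le\epsilon\le1/10$, the smallest $(1+\epsilon)$-universal set has size $\Theta(\min\{k\log\frac n{k\epsilon},\sqrt{nk}\})$.*

(c) *For lines in the plane and every $\beta\ge1$, the smallest $\beta$-rank-universal set has size $\Theta(\sqrt{nk})$.*

## 3. PROOF OF THEOREM 2.2

Assume $\Delta>0$, since otherwise $F_0$ has cost zero. The gain tested in Line 4 is
$$g(f,\tau)=\sum_{p\in P}\big(\operatorname{dist}(p,F)-\max\{\tau,\operatorname{dist}(p,f)\}\big)^+ .$$
It is continuous in $\tau$ and in the distance vector of $f$. It is nonincreasing in $\tau$ and vanishes for large $\tau$. By compactness, the maximum in Line 4 is attained whenever a pair exists. For finite $C$ it can be found in polynomial time, since each $g(f,\cdot)$ is piecewise linear with at most $2|P|$ breakpoints.

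Let $\Delta_t=\Delta\,(k/(k+1))^t$, and let $F_t$ be the set after $t$ steps. Fix $H$ and $\tau$. We show by induction that
$$\operatorname{cost}_\tau(P,F_t)-\operatorname{cost}_\tau(P,F_0\cup H)\le\Delta_t. \tag{3.1}$$
For $t=0$ this follows from the assumption on $\Delta$. The next step uses $\gamma=\Delta_t/(k+1)$, so
$$\Delta_{t+1}=\Delta_t-\gamma=k\gamma.$$

Suppose first that the step chooses a pair $(f,\tau')$ with $\tau'\ge\tau$. Then $g(f,\tau)\ge g(f,\tau')\ge\gamma$. The left side of (3.1) therefore drops to at most $\Delta_t-\gamma=\Delta_{t+1}$.

Otherwise, $g(f,\tau)<\gamma$ for every $f\in C$. When $H$ is added to $F_t$, the gain of each point is due to a single member of $H$. Since $F_0\subseteq F_t\subseteq F_{t+1}$,
$$\operatorname{cost}_\tau(P,F_{t+1})-\operatorname{cost}_\tau(P,F_0\cup H)\le\operatorname{cost}_\tau(P,F_t)-\operatorname{cost}_\tau(P,F_t\cup H)\le\sum_{f\in H}g(f,\tau)\le k\gamma=\Delta_{t+1}.$$

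This proves (3.1). The theorem follows from $\Delta_T\le\Delta e^{-T/(k+1)}$. $\square$

## 4. PROOFS OF THEOREMS 2.3 AND 2.4

Lemma 4.1 supplies a starting set for the greedy rule, and Theorem 2.3 follows at once. Lemma 4.2 replaces the family of all flats by a finite one. Lemma 4.3 describes one iteration of the linear-time algorithm. Lemma 4.4 sums the errors of the iterations against a competitor with $3k$ flats. Lemma 4.5 shows that such a competitor can beat any $k$ flats by enough to cover these errors.

**LEMMA 4.1.** *Let $S$ and $C$ be finite, with arbitrary nonnegative distances. Let $K\ge1$ be an integer and $0<\delta<1$. In polynomial time one can find $r\ge0$ and a nonempty $G_0\subseteq C$ with $|G_0|\le\lceil K\ln(1/\delta)\rceil$, such that $\nu_S(G_0,r)\le2\delta$ and*
$$\nu_S(H,r')>\delta\qquad\text{for all }0\le r'<r\text{ and all }H\subseteq C\text{ with }|H|\le K.$$

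**PROOF.** Try as a radius $0$ and every distance that occurs. For each radius, perform $\lceil K\ln(1/\delta)\rceil$ steps of greedy maximum coverage. Return the smallest radius $r$ at which the uncovered fraction is at most $2\delta$, with the corresponding set. The largest radius always qualifies.

Suppose that $\nu_S(H,r')\le\delta$ for some $r'<r$. The same then holds at the largest tried radius not exceeding $r'$. At that radius, each greedy step removes at least a $1/K$ part of the excess of the uncovered fraction over $\delta$. The final fraction is therefore at most $2\delta$, contradicting the choice of $r$. $\square$

**PROOF OF THEOREM 2.3.** Apply Lemma 4.1 to $P$ with $K=k$ and $\delta=k/n$. At most $2k$ points are *far*, meaning farther than $r$ from $G_0$. Run Threshold-Greedy on the other points, starting from $G_0$, with $\Delta=nr$ and $T=\lceil(k+1)\ln\frac n{k\epsilon}\rceil$. Then add the nearest center in $C$ of each far point. The resulting set $F$ has the claimed size.

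A far point is at least as close to $F$ as to any $F^*$. For $\tau\ge r$ only far points contribute to $\operatorname{cost}_\tau(P,F)$, so (2.1) holds. For $\tau<r$, Theorem 2.2 gives
$$\operatorname{cost}_\tau(P,F)\le\operatorname{cost}_\tau(P,F^*)+k\epsilon r.$$
By Lemma 4.1, more than $k$ points are at distance at least $r$ from $F^*$. Multiplying the distances to $F^*$ by $1+\epsilon$ raises the contribution of each of these points by at least $\epsilon r$. This proves (2.1). $\square$

The next lemma uses the familiar maximum-volume choice of a basis; see, e.g., [1].

**LEMMA 4.2.** *Given $s$ points $S\subset\mathbb R^d$ and $0<\theta\le1/2$, one can construct a family $C$ of $s^{j+2}(d/\theta)^{O((j+1)d)}$ $j$-flats, in time polynomial in this bound, with the following property. For every $j$-flat $f$ and every $R\ge0$, some $f'\in C$ satisfies*
$$\operatorname{dist}(p,f')\le\operatorname{dist}(p,f)+\theta R\qquad\text{for all }p\in S\text{ with }\operatorname{dist}(p,f)\le R.$$

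**PROOF.** Consider all $a_0,\dots,a_i,q\in S$ with $i\le j$, and let $\lambda=\operatorname{dist}(q,\operatorname{aff}(a_0,\dots,a_i))$. Put in $C$ a $j$-flat through $a_0,\dots,a_i$. If $\lambda>0$, let $h=\theta\lambda/((j+2)^2\sqrt d)$. For every choice of grid points $b_l\in a_l+h\mathbb Z^d$ with $\|b_l-a_l\|\le2\lambda/\theta$, also put in $C$ a $j$-flat through $b_0,\dots,b_i$. There are $(d/\theta)^{O(d)}$ choices for each $b_l$, which gives the size bound.

Given $f$ and $R$, let $A$ be the set of points of $S$ within distance $R$ of $f$. We may assume $A\neq\emptyset$. Let $\pi$ be the orthogonal projection onto $f$, and let $i=\dim\operatorname{aff}\pi(A)$. Choose $a_0,\dots,a_i\in A$ whose projections span a simplex of maximum volume.

For $p\in A$, the barycentric coordinates of $\pi(p)$ in this simplex are signed ratios of volumes, so they lie in $[-1,1]$. Hence, for any points $b_0,\dots,b_i$,
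$$\operatorname{dist}(p,\operatorname{aff}(b_0,\dots,b_i))\le\operatorname{dist}(p,f)+\sum_l\|b_l-\pi(a_l)\|. \tag{4.1}$$

Let $q\in A$ be farthest from $\operatorname{aff}(a_0,\dots,a_i)$, at distance $\lambda$. Taking $b_l=a_l$ in (4.1) gives $\lambda\le(j+2)R$. If $\lambda\le\theta R$, the flat through $a_0,\dots,a_i$ serves as $f'$.

Otherwise $\|\pi(a_l)-a_l\|\le R<\lambda/\theta$. The grid point $b_l$ nearest to $\pi(a_l)$ is within $h\sqrt d$ of it, and so is one of the allowed choices. The sum in (4.1) is then at most $(j+1)\theta\lambda/(j+2)^2\le\theta R$. $\square$

The algorithm is given in Figure 2. We may assume $d\le n$. Otherwise we work in the affine hull of $P$, since projecting a flat onto it increases no distance. If the hull has dimension at most $j$, one flat suffices.

```
Universal-Flats(P, k, j)
1   t ← 1,  Q ← P,  F ← ∅
2   while Q ≠ ∅
3       δ ← 1/(9dt),  θ ← δ³/(4096·d·t²),  T ← ⌈(3k+1) ln(1/θ)⌉
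4       S ← s independent uniform samples from Q   (s is specified below)
5       C ← the family of Lemma 4.2 for S and θ
6       (G0, r) ← the output of Lemma 4.1 for S, C, K = 3k and δ
7       G ← Threshold-Greedy(S, C, 3k, G0, s·r, T),
            run with the truncated distances min{dist(p, f), r}
8       Q' ← {q ∈ Q : dist(q, G) > r};  if |Q'| > 3δ|Q|, fail
9       F ← F ∪ G,  Q ← Q',  t ← t + 1
10  return F
```
**Figure 2:** The linear-time algorithm. In the analysis, a subscript $t$ denotes the value of a variable in iteration $t$.

Let $L=\lceil3k\ln(1/\delta)\rceil+T$, which bounds both $|G|$ and $3k$. Call the sample $S$ *good* if
$$|\nu_S(H,x)-\nu_Q(H,x)|\le\theta\qquad\text{for all }H\in\mathbb F(L,j,d),\ x\ge0.$$

The $x$-neighborhood of a flat is defined by one quadratic inequality. Unions of $L$ such sets therefore have VC-dimension $V=O(d^2L\log L)$ [3]. In a range space of VC-dimension $V$, a sample of size $O(\theta^{-2}(V+\log(1/\phi)))$ estimates the measures of all ranges to within $\theta$, with probability at least $1-\phi$ [11].

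We take $\phi=1/(4t^2)$, which gives $s=(2kdt)^{O(1)}$. All the samples are then good with probability at least $1-\pi^2/24>1/2$. We assume from now on that they are.

**LEMMA 4.3.** *In every iteration, and for every $H\in\mathbb F(3k,j,d)$:*

(i) $\nu_Q(G,r)\le3\delta$, *so Line 8 does not fail;*

(ii) *if $r>0$, then $\nu_Q(H,(1-\theta)r)\ge\delta/2$;*

(iii) *for $0\le\tau\le r$,* $\ \int_\tau^r\nu_Q(G,x)\,dx\le\int_\tau^r\nu_Q(H,x)\,dx+4\theta r$.

**PROOF.** (i) Since $G_0\subseteq G$, we have $\nu_Q(G,r)\le\nu_S(G_0,r)+\theta\le3\delta$.

(ii) Apply Lemma 4.2 to each flat of $H$ with $R=(1-\theta)r$, obtaining $H'\subseteq C$. By Lemma 4.1,
$$\nu_S(H,(1-\theta)r)\ge\nu_S(H',(1-\theta^2)r)>\delta.$$
Passing from $S$ to $Q$ loses at most $\theta\le\delta/2$.

(iii) Apply Lemma 4.2 with $R=r$, obtaining $H'\subseteq C$. The truncated distance of each point of $S$ to $H'$ exceeds its truncated distance to $H$ by at most $\theta r$. With truncated distances, the cost of a set $X$ at threshold $\tau$ is $s\int_\tau^r\nu_S(X,x)\,dx$. So Theorem 2.2 gives
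$$\int_\tau^r\nu_S(G,x)\,dx\le\int_\tau^r\nu_S(H',x)\,dx+\theta r\le\int_\tau^r\nu_S(H,x)\,dx+2\theta r.$$
Passing from $S$ to $Q$ loses at most $\theta r$ on each side. $\square$

Define the *error* of iteration $t$ to be $E_t=4\theta_t|Q_t|r_t$.

**LEMMA 4.4.** *For all $H\in\mathbb F(3k,j,d)$ and $\tau\ge0$, the output $F$ satisfies*
$$\operatorname{cost}_\tau(P,F)\le\operatorname{cost}_\tau(P,H)+\sum_{t:\,r_t>\tau}E_t.$$

**PROOF.** We show by downward induction on $t$ that, for all $\tau\ge0$,
$$\operatorname{cost}_\tau(Q_t,F)\le\operatorname{cost}_\tau(Q_t,H)+\sum_{i\ge t:\,r_i>\tau}E_i.$$
After the last iteration $Q_t$ is empty, and there is nothing to prove.

If $\tau\ge r_t$, the points of $Q_t\setminus Q_{t+1}$ contribute nothing to the left side. The claim then follows from the one for $t+1$. If $\tau<r_t$, write
$$\operatorname{cost}_\tau(Q_t,F)=|Q_t|\int_\tau^{r_t}\nu_{Q_t}(F,x)\,dx+\operatorname{cost}_{r_t}(Q_t,F).$$
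Bound the first term by Lemma 4.3(iii), using $G_t\subseteq F$. Bound the second by the case just proved. $\square$

**LEMMA 4.5.** *Let $F^*\in\mathbb F(k,j,d)$ and $0\le\tau<r_t$. Then some $H\in\mathbb F(3k,j,d)$ satisfies*
$$\operatorname{cost}_\tau(P,H)\le\operatorname{cost}_\tau(P,F^*)-2t^2E_t.$$

**PROOF.** We omit the subscript $t$. Put $\mu=\delta/(4\sqrt d)$, and note that $\theta\le\mu^2/8$. For $p\in Q$, let $v_p$ be the residual of $p$ with respect to its nearest flat in $F^*$. Given a unit vector $u$, call $p$ *exceptional* if $|v_p\cdot u|<\mu\|v_p\|$.

A coordinate of a uniformly random unit vector in $\mathbb R^d$ lies in $(-\mu,\mu)$ with probability at most $\mu\sqrt d=\delta/4$. We can therefore fix $u$ so that at most $\delta|Q|/4$ points are exceptional. Put $h=\mu r/2$ and
$$H=\{f,\ f+hu,\ f-hu\ :\ f\in F^*\}.$$

By Lemma 4.3(ii), at least $\delta|Q|/4$ non-exceptional points $p$ satisfy $z:=\operatorname{dist}(p,H)>(1-\theta)r$. For such a point let $x=\operatorname{dist}(p,F^*)$. Then $x\ge z>r/2$, so $h\le\mu x$. By (2.2),
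$$z^2\le x^2-\mu hx\le(x-\mu h/2)^2,$$
and hence $z\le x-\mu^2r/4$.

We also have $\tau<r<z+\theta r$. So replacing $F^*$ by $H$ lowers the contribution of $p$ by at least
$$x-\max\{\tau,z\}\ge\mu^2r/4-\theta r\ge\mu^2r/8.$$
No contribution rises, because $F^*\subseteq H$. The total saving is at least
$$\frac{\delta|Q|}4\cdot\frac{\mu^2r}8=\frac{\delta^3|Q|r}{512\,d}=2t^2E_t.\qquad\square$$

**PROOF OF THEOREM 2.4.** Fix $F^*$ and $\tau$. If no $r_t$ exceeds $\tau$, apply Lemma 4.4 with $H=F^*$. Otherwise, let $M$ be the maximum of $t^2E_t$ over the iterations with $r_t>\tau$. Take $H$ from Lemma 4.5 for an iteration that attains $M$. By Lemma 4.4,
$$\operatorname{cost}_\tau(P,F)\le\operatorname{cost}_\tau(P,F^*)-2M+\sum_{t\ge1}\frac M{t^2}\le\operatorname{cost}_\tau(P,F^*).$$
Thus $F$ is universal.

We next bound the size of $F$. By Line 8, $|Q_{t+1}|\le|Q_t|/(3dt)$. If $t_{\max}$ is the last iteration, then $\prod_{t<t_{\max}}3dt\le n$, and in particular $t_{\max}=O(\log n)$. Iteration $t$ adds $O(k\log(3dt))$ flats. Hence
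$$|F|=O\big(k\log n+k\log(3d\,t_{\max})\big)=O(k\log n).$$

Line 8 takes time $O(|Q_t|\,d(j+1)\,k\log(3dt))$, which sums to $O(dn(j+1)k\log(2d))$. Lines 4–7 take time $k^{O(j+1)}(2dt)^{O((j+1)d)}$, which sums to the second term of the stated bound. $\square$

## 5. PROOF OF THEOREM 2.5

We first give an upper bound that is shared by parts (b) and (c), and then the three constructions.

**LEMMA 5.1.** *For flats, and for centers in a finite metric space containing $P$, there is a $1$-rank-universal set of size at most $2\sqrt{nk}+1$.*

**PROOF.** Let $b=\lceil\sqrt{nk}\rceil$. For each positive multiple $\ell'\le n$ of $b$, take $k$ centers that minimize the $\ell'$-th largest distance. Let $U$ be their union. Obtain $F$ by adding a center through each of the $b$ points farthest from $U$. Then $|F|\le kn/b+b$.

The $\ell$-th largest distance to $F$ is zero if $\ell+b>n$. Otherwise it is at most the $(\ell+b)$-th largest distance to $U$. Some multiple $\ell'$ of $b$ lies in $[\ell,\ell+b]$. So this distance is at most the $\ell'$-th largest distance to any $F^*$, and hence at most the $\ell$-th largest. $\square$

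**PROOF OF (a).** Let $T=\lfloor\log_{256}\frac n{k(j+1)}\rfloor$, which we may assume is positive. Let $N=(j+1)T$, and let $e$ be the last unit vector of $\mathbb R^{j+1}$.

For $c=1,\dots,k$, choose a *layer* of $N$ *anchors* generically in the horizontal hyperplane at height $c$. Then any $j+1$ anchors of one layer are affinely independent, and so are any $j+2$ anchors that do not all lie in one layer. (For $j=0$ the anchors of a layer coincide.)

Say that a hyperplane *touches* an anchor if it passes within $2\cdot8^T$ of it. Dilate the configuration by a sufficiently large factor. By the independence just noted, a hyperplane that touches more than $j+1$ anchors then touches only one layer, and its unit normal $u$ satisfies $|u\cdot e|\ge0.99$.

Put $x_i=8^i$ and $w_i=128^{T-i}$. For each anchor $a$ and each $1\le i\le T$, place $w_i$ points at $a+x_ie$. There are at most $kN\cdot128^T\le n$ points.

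Say that a hyperplane *serves* the pair $(a,i)$ if it passes within $0.74x_i$ of $a+x_ie$. In that case it touches $a$. We claim that a hyperplane serves at most $N$ pairs. This is clear if it touches at most $j+1$ anchors. Otherwise it touches at most $N$ anchors, and serving $(a,i)$ forces it to cross the line $a+\mathbb Re$ at a height in $(x_i/4,\,7x_i/4)$ above $a$. These intervals are disjoint, so it serves at most one pair per anchor.

Suppose that $|F|\le kT/2$. Then for some $i$, at least $kN/2$ of the pairs $(a,i)$ are not served. At $\tau=0.55x_i$,
$$\operatorname{cost}_\tau(P,F)\ge0.095\,kNw_ix_i.$$

Let $F^*$ consist of the $k$ horizontal hyperplanes at height $x_i/2$ above the layers. With $\beta=1.1$, only points with index $l>i$ contribute to the right side of (2.1). That side is at most
$$1.1\,kN\sum_{l>i}w_lx_l\le\frac{1.1}{15}\,kNw_ix_i<0.074\,kNw_ix_i.$$
So $F$ is not $1.1$-universal. The gap is bounded below independently of $F$, so repeated points can be separated by a small perturbation. $\square$

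**PROOF OF (b).** The upper bound follows from Theorem 2.3 and Lemma 5.1.

At least $k$ centers are needed when $P$ has $k$ distinct locations. Together with part (a) for $j=0$, this gives the lower bound $\Omega(k\log(n/k))$. Here the metric space consists of $P$ and the centers of the competitors used in that proof.

Since $\log(n/k)=O(\sqrt{n/k})$, it remains to show that more than $kT/8$ centers are needed whenever $T\ge1$ is an integer with $kT^2\le n$ and $\epsilon\le40^{-T}$.

For $1\le t\le T$ and $1\le c\le k$, create a *site* $f_{t,c}$ and a *block* $B_{t,c}$ of $T$ points. Let $P$ be the union of the blocks. The distance from $f_{t,c}$ to the points of $B_{l,c}$ is $2-8^{-t}$ if $l\le t$. All other distances between distinct points are $2$. All nonzero distances lie in $[1,2]$, so this is a metric.

Suppose that $|F|\le kT/8$. Choose $t$ so that $F$ contains at most $k/8$ of the sites $f_{t,c}$. Put $\gamma=8^{-t}$ and $\tau=2-\gamma$. Consider the contributions to $\operatorname{cost}_\tau(P,F)$ of points that are not themselves centers.

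- A point of $B_{l,c}$ with $l>t$ contributes at least $\gamma-8^{-l}$.
- A point of $B_{t,c}$ with $f_{t,c}\notin F$ contributes at least $7\gamma/8$.

Points that are centers remove at most $|F|\gamma$ from the sum of these bounds. Thus
$$\operatorname{cost}_\tau(P,F)\ge kT\gamma\Big(T-t-\frac17+\frac{49}{64}-\frac18\Big)>kT\gamma\,(T-t+0.49).$$

For $F^*=\{f_{t,1},\dots,f_{t,k}\}$ and $\beta=1+\epsilon$, the right side of (2.1) is at most
$$kT\gamma\,(T-t)+2\epsilon kT^2\le kT\gamma\,(T-t+0.4).$$
So $F$ is not $(1+\epsilon)$-universal. $\square$

**PROOF OF (c).** The upper bound is Lemma 5.1. For the lower bound let $T=\lfloor\sqrt{n/k}\rfloor$. Fix $kT$ distinct lines $\lambda_{t,c}$ through the origin, and $\phi>0$ such that all angles between them exceed $2\phi$.

We build sets $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_T=P$ and radii $1=w_0>w_1>\dots>w_T>0$. Each $Y_t$ will avoid all the lines $\lambda_{l,c}$ and contain no three collinear points. Stage $t$ has three steps.

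1. On each line $\lambda_{t,c}$, choose a block of $T$ nonzero points in the open disc of radius $w_{t-1}$ about the origin. Choose them one at a time, so that every collinear triple among them and $Y_{t-1}$ lies in a single block.
2. Choose $w_t$ so small that, whenever a line passes within $(\beta+1)w_t$ of three of these old and new points, the three lie in a single new block and the line makes an angle less than $\phi$ with the line of that block.
3. Move each new point by at most $w_t$, staying in the disc, to restore the two required properties. This gives $Y_t$.

The $k$ lines $\lambda_{t,1},\dots,\lambda_{t,k}$ cover, at radius $w_t$, the $kT$ points of stage $t$ and all points of later stages. A $\beta$-rank-universal set $F$ must cover at least as many points at radius $\beta w_t$. So it covers at least $kT$ points of $Y_t$ at that radius.

By Step 2, a line covers at most two points of $Y_t$ at radius $\beta w_t$, unless its direction is within $\phi$ of some $\lambda_{t,c}$. In that case it covers at most $T$. For a given line, this exception occurs for at most one $t$. Summing over $t$ gives $3T|F|\ge kT^2$. Hence $|F|\ge kT/3=\Omega(\sqrt{nk})$. $\square$

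## 6. REFERENCES

[1] B. Awerbuch and R. Kleinberg, Adaptive routing with end-to-end feedback: distributed learning and geometric approaches, *Proc. 36th ACM Symposium on Theory of Computing*, 2004.

[2] T. Bang, A solution of the "plank problem", *Proc. Amer. Math. Soc.* 2 (1951).

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989).

[4] D. Chakrabarty and C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, *Proc. 51st ACM Symposium on Theory of Computing*, 2019.

[5] D. Feldman, A. Fiat, D. Segev and M. Sharir, Bi-criteria linear-time approximations for generalized k-mean/median/center, *Proc. 23rd ACM Symposium on Computational Geometry*, 2007.

[6] D. Feldman and M. Langberg, A unified framework for approximating and clustering data, *Proc. 43rd ACM Symposium on Theory of Computing*, 2011.

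[7] A. Goel and A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, *Algorithmica* 44 (2006).

[8] S. Gupta, J. Moondra and M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230.

[9] P. Indyk, Sublinear time algorithms for metric space problems, *Proc. 31st ACM Symposium on Theory of Computing*, 1999.

[10] A. Kumar and J. Kleinberg, Fairness measures for resource allocation, *SIAM J. Comput.* 36 (2006), 657–680.

[11] Y. Li, P. M. Long and A. Srinivasan, Improved bounds on the sample complexity of learning, *J. Comput. Syst. Sci.* 62 (2001).

[12] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[13] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, An analysis of approximations for maximizing submodular set functions I, *Math. Programming* 14 (1978).

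[14] H. Pulyassary and C. Swamy, Adaptive sampling for minimum-norm k-clustering, arXiv:2607.12421, 2026.

[15] N. E. Young, K-medians, facility location, and the Chernoff–Wald bound, *Proc. 11th ACM-SIAM Symposium on Discrete Algorithms*, 2000.
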